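# How Many Synthetic Units Should a Trial Use? Variance Minimization with Interpolating Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can supply an A/B test with almost any number of synthetic units. Shankar and Fiterau [2024] use these units through a correction function, a neural network trained to minimize the estimated variance. With the optimal correction, every extra unit helps. We ask what happens when training succeeds completely and the estimated variance reaches zero.

For infinitely wide ReLU networks of any depth, under a regularity condition on the inputs, the correction learned from $n$ real and $N$ synthetic units is on average $n/N$ times the optimal one. We derive the exact limiting variance. The best synthetic sample has size $N\approx1.37n$ and removes $53.6\%$ of the explainable variance. The gain vanishes as $N/n\to\infty$, and it becomes a loss when $N<n/2$. Within a family of training objectives that agree in expectation, exactly two restore the optimal variance.

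## 1 Introduction

Real users are the scarce resource of an online experiment, while users simulated by a large language model (LLM) cost almost nothing. Prediction-powered inference (PPI) [Angelopoulos et al., 2023a] combines the two without bias. Its variance formulas suggest generating as many synthetic units as possible.

Shankar and Fiterau [2024], henceforth SF, learn the PPI correction with a neural network. Their training loss is the plug-in variance of the estimator, with one term computed on real units and one on synthetic units. They train on a single fold, evaluate on other folds, and average. They call for an expressive network, and their theory treats the correction as a fixed function.

An expressive network can also drive this loss to zero. We show that this changes the first-order behaviour of the method. With a hundred synthetic units per real unit, the optimal correction removes 99% of the explainable variance. The fully trained network removes at most 2%, however large the trial.

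**Contribution.** We analyze the SF algorithm at zero training loss.

- We identify the mean learned correction, with a finite-sample bound for general kernels (Proposition 1).
- For wide ReLU networks we find the limiting variance and the best synthetic sample size. No smoothness of the outcome regression is needed (Proposition 2).
- We determine which versions of the objective attain the optimal variance at zero loss (Proposition 3).
- For finite ReLU networks we show that the gain of every global minimizer vanishes as $N\to\infty$ (Proposition 4).

Existing optimality results for variance-trained corrections assume that the empirical criterion converges uniformly and that the fit has a deterministic limit [Chernozhukov et al., 2026]. Here the criterion is zero, and with noisy outcomes the variance of the fit does not vanish.

## 2 Preliminaries

### 2.1 Notation

A unit has covariates $X$, a treatment $Z\sim\mathrm{Bernoulli}(p)$, an LLM response $\hat Y$ and an outcome $Y$. Put
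$$W=(X,Z,\hat Y),\qquad U=Y\Big(\frac Zp-\frac{1-Z}{1-p}\Big).$$
The population treatment effect is $\tau=\mathbb EU$. We assume $|U|\le b$. Any other bounded score with mean $\tau$ can replace $U$.

We observe $n$ i.i.d. copies of $(W,U)$ and, independently, $N$ i.i.d. copies of $W$. Write
$$r=\frac nN,\quad q=\frac r{1+r},\quad m(W)=\mathbb E[U\mid W],\quad V=\operatorname{Var}U,\quad B=\operatorname{Var}m(W).$$
We call $B$ the explainable variance. Corrections matter only up to additive constants, so we use $\langle f,g\rangle=\operatorname{Cov}(f(W),g(W))$ and $\|f\|^2=\operatorname{Var}f(W)$. The Euclidean norm is $|\cdot|$, and $e_i$ is a coordinate vector.

### 2.2 Learning the Correction

For a fixed correction $\eta$, let $\hat\tau_\eta$ be the real-sample mean of $U-\eta(W)$ plus the synthetic-sample mean of $\eta(W)$. Then $n\operatorname{Var}\hat\tau_\eta$ equals
$$\Sigma(\eta)=V-2\langle m,\eta\rangle+(1+r)\|\eta\|^2=V-\frac B{1+r}+(1+r)\|\eta-\eta^*\|^2,\tag{1}$$
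where $\eta^*=m/(1+r)$. This is the optimum in Proposition 2 of SF.

For the loss $(U-\theta)^2/2$, their algorithm is as follows. Fold indices are cyclic.

> **Algorithm 1 (SF).**
> 1. Form $K\ge3$ folds, each with $n_0=n/K\ge2$ real and $N_0=N/K\ge2$ synthetic units.
> 2. On fold $j$, obtain $\hat\eta_j$ by minimizing
> $$F(\eta)=\widehat{\operatorname{Var}}_{\rm real}(U-\eta)+r\,\widehat{\operatorname{Var}}_{\rm syn}(\eta).$$
> 3. Compute $\hat\tau_{\hat\eta_j}$ on all folds except $j-1$ and $j$.
> 4. Return the average $\hat\tau$ of these $K$ estimates.

SF reserve fold $j-1$ for a pilot estimate, which cancels from $F$ for this loss. We write $M=n_0+N_0$ for the fold size and $\hat\eta$ for a generic fit, and set
$$\bar\eta=\mathbb E\hat\eta,\qquad \nu=\mathbb E\|\hat\eta-\bar\eta\|^2.$$

### 2.3 Interpolating Networks

An infinitely wide network with zero initial output follows gradient flow in the reproducing kernel Hilbert space (RKHS) of its neural tangent kernel [Jacot et al., 2018].

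Let $k$ be a kernel with $k(w,w)\le1$ and separable RKHS $\mathcal H$, and write $k_w=k(w,\cdot)$. Suppose the Gram matrix $G$ of a fold has smallest eigenvalue $\lambda>0$. The objective $F$ is then a convex quadratic with minimum zero. Gradient flow from zero converges to
$$\hat\eta=\operatorname{argmin}\{\|\eta\|_{\mathcal H}:F(\eta)=0\},\tag{2}$$
and so does the ridge fit as the penalty vanishes. We study (2) except in Section 3.4.

Let $J=I-\mathbf 1\mathbf 1^\top/M$ and $Q=(JGJ)^+$. For $y\in\mathbb R^M$ define
$$Sy=\sum_i(Qy)_i\,k_{W_i},\qquad \|y\|_Q^2=y^\top Qy.$$
Since $JGQy=Jy$, the function $Sy$ interpolates $y$ up to a constant. It lies in the span of the differences $k_{W_i}-k_{W_j}$, so it has the least norm among such functions. Moreover $S\mathbf 1=0$ and $\|Sy\|_{\mathcal H}^2=\|y\|_Q^2\le|y|^2/\lambda$.

If $u^\top\mathbf 1=0$, then $u^\top y=\langle\sum_iu_ik_{W_i},Sy\rangle_{\mathcal H}$. Hence
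$$(u^\top y)^2\le(u^\top Gu)\,\|y\|_Q^2.\tag{3}$$

Our limit theorems use the following condition.

**Assumption A.** The support $\mathcal W\subset\mathbb R^D$ of $W$ is compact. For some $d>4$,
$$ct^d\le\mathbb P(|W-w|\le t)\le Ct^d\qquad(w\in\mathcal W,\ 0<t\le1).$$
On $\mathcal W$, the kernel $k$ has the same RKHS as the Laplace kernel $e^{-|w-w'|}$.

For inputs on the unit sphere, the kernel condition holds for fully connected ReLU networks with biases, at every depth [Chen and Xu, 2021, Theorem 1]. The input condition allows discrete coordinates alongside five or more continuous ones. It places no restriction on the accuracy of the LLM.

Constants $c,C>0$ may depend on $b$, the kernel and the law of $W$. Constants $c_r,C_r$ may also depend on $r$, uniformly over compact subsets of $(0,\infty)$.

## 3 Our Analysis

### 3.1 What the Network Learns

The weight $r$ has no effect on the zero set of $F$. Up to offsets, the network must output $U$ on real units and $0$ on synthetic units. Both groups have the same input distribution, and a fraction $q$ of the units are real. This suggests an average output of $qm=r\eta^*$.

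The proof must also control the offset between the groups. That offset is fitted, and it depends nonlinearly on which units are real.

For bounded $g$, write $\mathbf g=(g(W_i))_{i\le M}$, and let $Ag=\mathbb E\,S\mathbf g$ be the mean noiseless interpolant.

**Proposition 1.** *For any kernel and input law with $\Lambda=\mathbb E\lambda^{-2}<\infty$,*
$$\|\bar\eta-qAm\|\le5b\sqrt{\Lambda/M},\qquad \|Ag-g\|\le2\|g\|_{\mathcal H}/\sqrt M\quad(g\in\mathcal H).$$
*In particular, if $m\in\mathcal H$, then*
$$\|\bar\eta-r\eta^*\|\le\frac{5b\sqrt\Lambda+2\|m\|_{\mathcal H}}{\sqrt M}.$$

*Proof.* Generate the fold from $M$ i.i.d. pairs $(W_i,U_i)$ and an independent indicator vector $R$ of a uniformly random set of $n_0$ real units. Write $\mathbf W$ for the inputs and $RU=(R_iU_i)_i$. Then
$$\operatorname{Cov}R=vJ,\qquad R^\top JR=v(M-1),\qquad v=\frac{n_0N_0}{M(M-1)}.$$

We have $F(\eta)=0$ exactly when $\eta$ interpolates $RU-\alpha R$ up to a constant, for some $\alpha$. Minimizing the norm over $\alpha$ gives
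$$\hat\eta=S(RU)-\alpha SR,\qquad \alpha=\frac{R^\top Q(RU)}{\|R\|_Q^2},\qquad|\alpha|\le\frac{\|RU\|_Q}{\|R\|_Q}.\tag{4}$$
The first term has mean $qAm$. It remains to bound the mean of $\alpha SR$.

Apply (3) with $u=JR$ and $y=R$. Since $\mathbb E[R^\top JGJR\mid\mathbf W]=v\operatorname{tr}(JGJ)\le vM$, we get
$$\mathbb E[\|R\|_Q^{-2}\mid\mathbf W]\le\frac M{v(M-1)^2}.$$
Also $\|RU\|_Q^2\le(M-1)b^2/\lambda$. Therefore
$$\mathbb E[\alpha^2\mid\mathbf W]\le\frac{2b^2}{v\lambda}.\tag{5}$$

Fix $f$ with mean zero and $\|f\|=1$. Put $z=\mathbb E[f(W)k_W]$, so that $\langle f,g\rangle=\langle z,g\rangle_{\mathcal H}$ for $g\in\mathcal H$. Define
$$\omega^0=\frac{J\mathbf f}{M-1},\qquad\hat z=\sum_i\omega_i^0k_{W_i},\qquad\zeta=\|\hat z-z\|_{\mathcal H}.$$
Here $\hat z$ is the U-statistic with kernel $\frac12(f(W)-f(W'))(k_W-k_{W'})$. This kernel has mean $z$ and second moment at most $2$. The variance of an order-two U-statistic is at most $2/M$ times that second moment, so $\mathbb E\zeta^2\le4/M$. Also $\mathbb E|\omega^0|^2=1/(M-1)$.

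Write $\langle f,Sy\rangle=\omega^\top y$, where $\omega$ depends only on $\mathbf W$ and $\omega^\top\mathbf 1=0$. The identity $(\omega-\omega^0)^\top y=\langle z-\hat z,Sy\rangle_{\mathcal H}$ gives
$$|\omega|\le|\omega^0|+\zeta\lambda^{-1/2}.$$
Since $\mathbb E[(\omega^\top R)^2\mid\mathbf W]=v|\omega|^2$, Cauchy–Schwarz, (5) and $\lambda\le1$ yield
$$\mathbb E|\alpha\langle f,SR\rangle|\le\sqrt2\,b\,\mathbb E\big[\lambda^{-1/2}|\omega^0|+\lambda^{-1}\zeta\big]\le\sqrt2(\sqrt2+2)\,b\sqrt{\Lambda/M}.$$
Taking the supremum over $f$ proves the first bound.

For $g\in\mathcal H$, the function $S\mathbf g$ is the orthogonal projection of $g$ onto a subspace containing $\hat z$. Hence
$$|\langle f,g-S\mathbf g\rangle|=|\langle z-\hat z,g-S\mathbf g\rangle_{\mathcal H}|\le\zeta\|g\|_{\mathcal H}.$$
Taking expectations, and then the supremum over $f$, proves the second bound. □

### 3.2 The Best Number of Synthetic Units

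The fold structure of Algorithm 1 separates the mean of the fit from its fluctuations, whatever the learner.

**Lemma 1.** *If $\nu<\infty$, then $\hat\tau=\hat\tau_{\bar\eta}-\Xi$, where $\Xi$ has mean zero, is uncorrelated with $\hat\tau_{\bar\eta}$, and satisfies*
$$\frac{(1+r)\nu}{(K-2)^2}\le n\,\mathbb E\Xi^2\le\frac{2(1+r)\nu}{K-2}.$$
*In particular, $\hat\tau$ is unbiased.*

*Proof.* Let $\Delta_if$ be the real mean minus the synthetic mean of $f$ in fold $i$. Each fold is used for evaluation $K-2$ times, so
$$\Xi=\frac1{K(K-2)}\sum_j\sum_{i\notin\{j-1,j\}}\Xi_{ij},\qquad\Xi_{ij}=\Delta_i(\hat\eta_j-\bar\eta).$$
The variable $\Xi_{ij}$ has mean zero given fold $i$, and also given fold $j$. It is therefore uncorrelated with functions of a single fold, and with terms indexed by a different unordered pair. Its variance is $(1+r)\nu K/n$.

Each unordered pair contributes at most two terms, which gives the upper bound. Each of the $K$ pairs $\{j,j+1\}$ contributes exactly one term, which gives the lower bound. □

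The next lemma is proved in the appendix.

**Lemma 2.** *Under Assumption A:*

1. *$\Lambda\le CM^{4/d}$.*
2. *$\|Ag-g\|^2\le C\,\mathbb Eg(W)^2$ for every bounded $g$.*
3. *$\nu\le C_r(\log M)^{1/d}$. The fit $S\mathbf U$ to $M$ real units alone obeys the same bound.*
4. *If $\operatorname{Var}(U\mid W)\ge\sigma^2$ almost surely, then $\nu\ge c\sigma^2q$.*

Our main result involves the function
$$\gamma(r)=\frac{r(2-r)}{1+r}.$$

**Proposition 2.** *Under Assumption A there is a sequence $\varepsilon_M\to0$, depending only on the kernel and the law of $(W,U)$, with the following properties.*

*(a) For all $n_0$, $N_0$ and $K$, we have $\|\bar\eta-r\eta^*\|\le\varepsilon_M$ and*
$$n\operatorname{Var}\hat\tau\ge V-\gamma(r)B-2|1-r|\sqrt B\,\varepsilon_M.$$
*If $\operatorname{Var}(U\mid W)\ge\sigma^2$, one may add $c\sigma^2r/(K-2)^2$ to the right side.*

*(b) For all $n_0$, $N_0$ and $K$,*
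$$n\operatorname{Var}\hat\tau\ge V-(4-2\sqrt3)B-2\sqrt B\,\varepsilon_M.$$

*(c) Suppose $n/N\to r\in(0,\infty)$, $M\to\infty$ and $K/(\log M)^{1/d}\to\infty$. Then*
$$n\operatorname{Var}\hat\tau\to V-\gamma(r)B,\qquad\sqrt n(\hat\tau-\tau)\xrightarrow{d}\mathcal N\big(0,\,V-\gamma(r)B\big).$$
*If $B>0$, this limit is uniquely minimized at $N/n=(1+\sqrt3)/2$, where it attains the bound in (b).*

*Proof.* Take $\varepsilon_M=5b\sqrt{\Lambda/M}+\|Am-m\|$. The first term vanishes because $d>4$. For any $g\in\mathcal H$, Proposition 1 and Lemma 2 give
$$\|Am-m\|\le C\big(\mathbb E(m-g)^2\big)^{1/2}+2\|g\|_{\mathcal H}/\sqrt M.$$
The space $\mathcal H$ contains the restrictions of all smooth functions, so it is dense in $L^2$. Hence $\varepsilon_M\to0$.

Write $\bar\eta=qm+u$. Proposition 1 gives $\|u\|\le\varepsilon_M$, and (1) gives
$$\Sigma(\bar\eta)=V-\gamma(r)B-2(1-r)\langle m,u\rangle+(1+r)\|u\|^2.$$
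Part (a) follows from Lemma 1 and part 4 of Lemma 2.

The derivative of $\gamma$ has the sign of $2-2r-r^2$. Its unique maximum is therefore $\gamma(\sqrt3-1)=4-2\sqrt3$. This proves (b) for $r\le1$. For $r>1$, (1) gives $\Sigma(\bar\eta)\ge V-B/2$, and $1/2<4-2\sqrt3$.

For (c), Lemmas 1 and 2 give
$$n\,\mathbb E(\hat\tau-\hat\tau_{qm})^2\le(1+r)\varepsilon_M^2+\frac{C_r(\log M)^{1/d}}{K-2}\to0.$$
The ordinary central limit theorem applies to $\hat\tau_{qm}$. □

The best ratio $N/n$ does not depend on the network's depth, the outcome distribution or the accuracy of the LLM. Part (a) also shows two ways to do asymptotically worse than the real-data mean of $U$. One is $r>2$ with $B>0$. The other is a fixed number of folds with $B=0$ and $\sigma>0$, at any $r$.

### 3.3 Restoring Optimal Estimation

The variance of $\eta$ can be estimated on either sample. This gives a family of objectives,
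$$F_a(\eta)=a\,\widehat{\operatorname{Var}}_{\rm real}(U/a-\eta)+(1+r-a)\,\widehat{\operatorname{Var}}_{\rm syn}(\eta),\qquad0<a\le1+r.$$
With unbiased sample variances, $\mathbb EF_a(\eta)=\Sigma(\eta)+(1/a-1)V$. All members therefore have the same population minimizers over any function class. SF use $a=1$.

**Proposition 3.** *Replace $F$ by $F_a$ in (2), where $a=a(r)$ is a continuous function of $r$. The estimator is unbiased. Under the conditions of Proposition 2(c), it is asymptotically normal, and $n\operatorname{Var}\hat\tau$ converges to*
$$\begin{cases}V-\dfrac B{1+r}+\Big(1-\dfrac ra\Big)^2\dfrac B{1+r},&\text{if }a(r)<1+r\text{ for all }r,\\[3mm] V-\dfrac B{1+r},&\text{if }a(r)\equiv1+r.\end{cases}$$
*When $B>0$, exactly two of these choices attain the optimal variance at every $r$: $a=r$ and $a=1+r$.*

*Proof.* For $a<1+r$, the zero set of $F_a$ is that of $F$ scaled by $1/a$. The fit is therefore $\hat\eta/a$, and its mean tends to $(r/a)\eta^*$.

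For $a=1+r$, the synthetic constraints disappear. The fit is $S\mathbf U/(1+r)$ on the $n_0$ real units. Its mean is $Am/(1+r)$, with $A$ taken at sample size $n_0$, and this tends to $\eta^*$.

In both cases $\nu=O((\log M)^{1/d})$ by Lemma 2. Lemma 1 and (1) finish the proof as in Proposition 2(c). □

The choice $a=r$ gives each unit essentially the same weight, so nothing is lost when interpolation discards the weights. It amounts to multiplying the SF correction by $N/n$. The resulting estimator attains the optimal variance for every bounded outcome law, with no penalty or stopping time. One may take $K\approx\log n$.

### 3.4 Finite Networks

The loss of the gain at large $N$ also occurs outside the kernel regime, however the optimizer selects a minimizer.

**Proposition 4.** *Let $W\in\mathbb R^D$ have no atoms. Fix a ReLU architecture with $s$ parameters, a linear output, and two hidden layers of widths at least $2Dn_0$ and $n_0$. Let $\hat\eta$ be any measurable choice of global minimizer of $F$, with $\nu<\infty$. Then, for a universal constant $C$,*
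$$n\operatorname{Var}\hat\tau\ge V-Cb^2K^2\,\frac{s\log s\,\log N_0}{N_0}.$$

*Proof.* The inputs are almost surely distinct. For small $t>0$, the function
$$w\mapsto\sum_{i\ \rm real}U_i\,\big(1-|w-W_i|_1/t\big)_+$$
is computed by the architecture and has $F=0$. Every minimizer therefore equals some constant $\beta$ on the synthetic units of its fold. Let $\pi$ be the population probability of $\{\hat\eta\ne\beta\}$.

The sets $\{\eta\ne\beta\}$ are unions of two threshold sets of such networks, so they have VC dimension $O(s\log s)$ [Bartlett et al., 2019]. In a class of VC dimension $h$, the largest probability of a set missing $N_0$ i.i.d. points has expectation $O(h\log N_0/N_0)$ [Blumer et al., 1989]. Thus $\mathbb E\pi\le Cs\log s\log N_0/N_0$.

Put $f=\hat\eta-\beta$ and condition on the fit. Cauchy–Schwarz gives $\langle m,f\rangle^2\le4b^2\pi\,\mathbb Ef^2$ and $\|f\|^2\ge(1-\pi)\mathbb Ef^2$. For $\pi\le1/2$ it follows that
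$$\langle m,\hat\eta\rangle^2\le8b^2\pi\|\hat\eta\|^2.$$
For $\pi>1/2$ the same bound follows from $\|m\|\le b$. Since $\mathbb E\|\hat\eta\|^2=\|\bar\eta\|^2+\nu$, Lemma 1 and (1) give
$$n\operatorname{Var}\hat\tau\ge V-\mathbb E\big[2\langle m,\hat\eta\rangle-K^{-2}\|\hat\eta\|^2\big]\ge V-8b^2K^2\,\mathbb E\pi.\qquad\square$$

## 4 Examples

**Choosing the synthetic sample size.** Table 1 evaluates the limiting formulas. No simulation is involved.

*Table 1: Share of the explainable variance $B$ that is removed. A negative share means added variance.*

| $N/n$ | 1/4 | 1/2 | 1 | 1.366 | 10 | 100 |
|---|---|---|---|---|---|---|
| SF objective at zero loss | −160% | 0% | 50% | 53.6% | 17.3% | 2.0% |
| $a=r$ or $a=1+r$ (optimal) | 20% | 33.3% | 50% | 57.7% | 90.9% | 99.0% |

**Ordinary two-arm trials.** The same effect arises without synthetic units. Take $n$ treated and $N$ control units with bounded outcomes, so that $q$ is the treated fraction. Let $W$ now contain only pretreatment variables, and let $m_1,m_0$ be the outcome regressions in the two arms.

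Estimate $\tau$ by the difference in means of $Y-\eta(W)$. Using the folds of Algorithm 1, fit $\eta$ as the minimum-norm zero of
$$\widehat{\operatorname{Var}}_{\rm treated}(Y-\eta)+r\,\widehat{\operatorname{Var}}_{\rm control}(Y-\eta).$$

**Corollary 1.** *Under the conditions of Proposition 2(c), the limit of $(n+N)\operatorname{Var}\hat\tau$ exceeds its minimum over fixed corrections by*
$$\frac{(2q-1)^2}{q(1-q)}\operatorname{Var}\big(m_1(W)-m_0(W)\big).$$

*Proof.* Completing the square shows that a fixed $\eta$ has excess variance
$$\frac{\|\eta-(1-q)m_1-qm_0\|^2}{q(1-q)}.$$
The minimum-norm fit is linear in the outcomes. It is therefore the sum of two fits of the form (2), each with one arm's outcomes set to zero. By Proposition 2(a), its mean tends to $qm_1+(1-q)m_0$. Lemma 1 holds with the same proof, and Lemma 2 bounds $\nu$ for both summands. □

Interpolation thus exchanges the two optimal weights. The excess has the form found by Lin [2013] for ANCOVA without interactions, the estimator criticized by Freedman [2008]. Here it appears in a fully flexible model trained specifically to minimize variance.

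## 5 Related Work

**Variance-trained corrections.** Training an adjustment on the estimator's variance goes back at least to Rubin and van der Laan [2008]. Chernozhukov et al. [2026] develop this approach for AI predictions, including fitting on the full two-sample variance. Their inference theorem assumes a deterministic limit for the fit. Their optimality result for residual-variance fitting also assumes uniform convergence of the criterion. Propositions 2 and 3 use neither condition.

**PPI variants.** The optimal correction descends from Robins et al. [1994]. Ji et al. [2025] estimate it by regression on labeled data, followed by a rescaling step. Both successful objectives in Proposition 3 have precedents. The choice $a=1+r$ is regression on labeled data. The choice $a=r$ parallels the pooled variance used to tune the scalar in PPI++ [Angelopoulos et al., 2023b]. Our contribution is their behaviour at zero loss. Mani et al. [2025] quantify a finite-sample cost of tuning PPI++. That cost is of lower order, whereas the loss found here is of first order.

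**Weights and interpolation.** Byrd and Lipton [2019] observed that the effect of importance weights fades during training. Zhai et al. [2023] proved this for linear models and wide networks. That principle is our starting point. To our knowledge, the resulting correction, variance and optimal sample ratio have not been derived before.

**Inconsistent interpolators.** Laplace interpolation is inconsistent in fixed dimension [Rakhlin and Zhai, 2019]. Our bump construction and lower bound on $\nu$ adapt ideas from that work. Barzilai and Shamir [2024] give upper bounds on the risk of kernel interpolation. Averaging over subsamples is known to make the nearest-neighbour rule consistent [Biau and Devroye, 2010], and Chen et al. [2022] use bagged learners for debiased estimation. Lemma 1 is a Hoeffding decomposition over folds.

## 6 Conclusion

A wide network that drives the plug-in variance to zero learns, on average, the optimal correction multiplied by $n/N$. Synthetic data then has a best sample size of about $1.37n$. Rescaling the correction restores the full gain.

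These results concern training to zero loss. They leave SF's results for fixed corrections intact, and we make no claim about how their experiments were trained. Our variance formulas cover the mean of a bounded score. Extending them to nonlinear estimating equations and to intermediate training times remains open.

## Proof of Lemma 2

**Kernel estimates.** Two RKHSs with the same functions have equivalent norms. Assumption A therefore gives
$$\|k_w-k_{w'}\|_{\mathcal H}^2\le C|w-w'|.\tag{6}$$
For any finite set of distinct inputs with nearest-neighbour distances $\delta_i$, we claim that
$$\|y\|_Q^2\le y^\top G^{-1}y\le C\sum_iy_i^2/\delta_i.\tag{7}$$
The middle term is the least squared norm of an exact interpolant, which gives the first inequality.

For the second, append a zero coordinate if necessary so that $D$ is odd. The Laplace RKHS on $\mathbb R^D$ is then the Sobolev space of integer order $(D+1)/2$ [Wendland, 2005, Chapter 10]. Take a smooth $\varphi$ supported in the open ball of radius $1/2$, with $\varphi(0)=1$. The bumps $\varphi((\cdot-W_i)/\delta_i)$ have disjoint supports. Since $\delta_i\le\operatorname{diam}\mathcal W$, their squared Sobolev norms are at most $C/\delta_i$. Their combination with coefficients $y_i$ interpolates $y$, which proves (7).

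**Part 1.** By (7), $\lambda\ge c\min_i\delta_i$. Also $\mathbb P(\min_i\delta_i\le t)\le CM^2t^d$. Integrating this tail bound gives $\mathbb E\lambda^{-2}\le CM^{4/d}$.

**A leave-one-out inequality.** Add an independent input $W_0$ to $\mathbf W$. Let $Q'$ and $\delta'_i$ refer to these $M+1$ inputs, and put $x_i=M^{1/d}\delta_i'$. Assumption A gives
$$\mathbb P(x_i\le t\mid W_i)\le Ct^d,\qquad\mathbb P(x_i>t\mid W_i)\le e^{-ct^d}.$$
Since $d>4$,
$$\mathbb E[x_i+x_i^{-1}+x_i^{-4}\mid W_i]\le C,\qquad\mathbb E\max_ix_i^2\le C(\log M)^{2/d}.\tag{8}$$

Given $y\in\mathbb R^{M+1}$, delete point $i$, apply $S$, and add the constant that makes the interpolation exact. Let $\rho_i(y)$ be $y_i$ minus the resulting prediction at $W_i$.

Minimizing $y^\top Q'y$ over $y_i$ removes the $i$th interpolation constraint, so the minimizer is this prediction. This gives the identity of Dubrule [1983],
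$$\rho_i(y)=(Q'y)_i/Q'_{ii}.$$
Apply (3) with $y=e_i$ and $u=e_i-e_j$, where $j$ is a nearest neighbour of $i$. By (6), $Q'_{ii}\ge c/\delta_i'$.

With $\Omega=\operatorname{diag}(\delta_i')$, inequality (7) bounds the operator norm of $\Omega^{1/2}Q'\Omega^{1/2}$ by $C$. Hence $\sum_i\delta_i'(Q'y)_i^2\le C\sum_iy_i^2/\delta_i'$. Combining these facts,
$$\sum_{i=0}^M\frac{\rho_i(y)^2}{x_i}\le C\sum_{i=0}^M\frac{y_i^2}{x_i}.\tag{9}$$

**Part 2.** Take $y_i=g(W_i)$. Exchangeability, (8) and (9) give $\mathbb E[\rho_0^2/x_0]\le C\,\mathbb Eg^2$. By Cauchy–Schwarz,
$$\big(\mathbb E[\rho_0\mid W_0]\big)^2\le\mathbb E[x_0\mid W_0]\;\mathbb E[\rho_0^2/x_0\mid W_0].$$
Up to a constant, $\mathbb E[\rho_0\mid W_0]$ equals $(g-Ag)(W_0)$. Taking expectations and using (8) proves the claim.

**Part 3.** Write $\ell^\top y$ for the prediction at $W_0$ from labels $y\in\mathbb R^M$. By (4),
$$\nu\le\mathbb E\|\hat\eta\|^2\le2\,\mathbb E\big(\ell^\top(RU)\big)^2+2\,\mathbb E\big[\alpha^2\big(\ell^\top(R-q\mathbf 1)\big)^2\big].\tag{10}$$

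Let $\Theta$ be the average of $x_0^{-1},\dots,x_M^{-1}$, and put $\Gamma=\Theta\max_ix_i$. By (8), Jensen's inequality and Cauchy–Schwarz, $\mathbb E[(1+\Theta)\Gamma]\le C(\log M)^{1/d}$.

Apply (9) to $y=(m(W_i))_{i=0}^M$, and then to each $e_j$. This shows that the averages over $i$ of $\rho_i(y)^2$ and of $\sum_j\rho_i(e_j)^2$ are both at most $C\Gamma$. Since $\sum_j\rho_0(e_j)^2=1+|\ell|^2$ and $\Theta$ is symmetric in the inputs, exchangeability gives
$$\mathbb E(\ell^\top\mathbf m)^2+\mathbb E[(1+\Theta)|\ell|^2]\le C(\log M)^{1/d}.\tag{11}$$

Given $\mathbf W$, the vector $RU$ has mean $q\mathbf m$ and covariance
$$v\operatorname{diag}(\mathbf m)J\operatorname{diag}(\mathbf m)+q\operatorname{diag}\big(\operatorname{Var}(U_i\mid W_i)\big)\preceq2b^2I.$$
Thus (11) bounds the first term in (10). With $R=\mathbf 1$, the same calculation proves the claim for $S\mathbf U$.

For the second term we need a sharper bound on $\alpha$. The lower mass bound in Assumption A implies that any $j\ge2$ points of $\mathcal W$ contain a pair within distance $Cj^{-1/d}$. We can therefore greedily choose $\lfloor M/4\rfloor$ disjoint pairs among $W_1,\dots,W_M$, each of length at most $CM^{-1/d}$.

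Call a pair $(i,j)$ mixed if $R_i\ne R_j$, and let $T$ count the mixed pairs. Set
$$u=\sum_{\text{pairs }(i,j)}(R_i-R_j)(e_i-e_j),\qquad\text{so that }u^\top R=T.$$
Given $\mathbf W$ and the set of mixed pairs, their signs $R_i-R_j$ are independent and uniform. For such signs and Hilbert space vectors $h_i$, expansion gives $\mathbb E\|\sum\pm h_i\|^4\le3(\sum\|h_i\|^2)^2$. By (6), the conditional mean of $(u^\top Gu)^2$ is at most $CT^2M^{-2/d}$. When $T\ge1$, (3) then bounds the conditional mean of $\|R\|_Q^{-4}$ by $CM^{-2/d}T^{-2}$.

The vector $R$ is an i.i.d. Bernoulli$(q)$ vector conditioned on its sum taking the modal value $qM$. That event has probability at least $1/(M+1)$. Before conditioning, $T$ is binomial with parameters $\lfloor M/4\rfloor$ and $2q(1-q)$. Hence
$$\mathbb P(T<c_rM\mid\mathbf W)\le(M+1)e^{-c_rM}.$$
On this exceptional event we use $\|R\|_Q^2\ge R^\top JR/M=q(1-q)$, which holds because $G\preceq MI$. Altogether,
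$$\mathbb E[\|R\|_Q^{-4}\mid\mathbf W]\le C_rM^{-2-2/d}.$$
By (7) and $\delta_i'\le\delta_i$, we have $\|RU\|_Q^2\le CM^{1+1/d}\Theta$. Thus (4) gives $\mathbb E[\alpha^4\mid\mathbf W]\le C_r\Theta^2$.

Finally, $\ell^\top(R-q\mathbf 1)$ is a sum of $n_0$ draws without replacement from the entries of $J\ell$. Drawing with replacement can only increase the mean of a convex function of the sum [Hoeffding, 1963, Theorem 4]. Its conditional fourth moment is therefore at most
$$q\sum_i(J\ell)_i^4+3q^2|J\ell|^4\le4|\ell|^4.$$
By Cauchy–Schwarz, the second term in (10) is at most $C_r\mathbb E[\Theta|\ell|^2]$. Inequality (11) completes the bound.

**Part 4.** Given $\mathbf W$ and $R$, we have $\hat\eta=\sum_{j\ \rm real}U_jt_j$, where $t_j$ is the fit (2) for the labels $e_j$. By (4) and (7),
$$\|t_j\|_{\mathcal H}^2\le\|e_j\|_Q^2\le C/\delta_j.$$
For any other real unit $l$, we have $t_j(W_j)-t_j(W_l)=1$. By (6), $t_j$ stays within $1/4$ of these two values on balls of radius $c\delta_j$ around $W_j$ and $W_l$. Each ball has probability at least $c\delta_j^d$, so $\|t_j\|^2\ge c\delta_j^d$.

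The bound $\mathbb P(\delta_j\le t)\le CMt^d$ gives $\mathbb E\delta_j^d\ge c/M$. The $U_j$ are conditionally independent, so
$$\nu\ge\sigma^2\,\mathbb E\sum_{j\ \rm real}\|t_j\|^2\ge c\sigma^2\,\frac{n_0}M=c\sigma^2q.\qquad\square$$
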